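# Propagation of chaos for mean-field Langevin dynamics without mixing: Convex interactions, arbitrary landscapes, and stretched-exponential time

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field Langevin dynamics (MFLD) describes noisy gradient descent on infinitely wide two-layer networks. Long-time guarantees for its finite-particle version rest on a functional inequality or a convergence rate, and they deteriorate with the mixing time. We show that convexity of the interaction can take the place of mixing.

Consider a bounded positive semidefinite interaction of any strength, a warm start, and an arbitrary smooth confining potential. We prove that the KL divergence between the $N$-particle system and $N$ independent copies of the MFLD stays bounded up to time $\exp(N^c)$, where $c$ is an absolute constant. The bound depends only on the sizes of the interaction and of the initial density ratio. It does not depend on time, dimension or the landscape.

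As a consequence, propagation of chaos holds uniformly in time, with a constant free of the log-Sobolev constant, once $N$ is polylogarithmic in the relaxation time. The result also covers heavy-tailed confinement, and it transfers to discrete-time updates with stochastic gradients.

## 1 Introduction

The subject of this paper is the McKean–Vlasov equation

$$
dX_t=-\nabla\frac{\delta F(\mu_t)}{\delta\mu}(X_t)\,dt+\sqrt{2\lambda}\,dW_t,\qquad \mu_t=\mathrm{Law}(X_t),\tag{1}
$$

with $F$ convex along mixtures of probability measures. Known as the mean-field Langevin dynamics, it is the infinite-width limit of noisy gradient descent on a two-layer network (Mei et al., 2018; Hu et al., 2019). It converges exponentially fast under a logarithmic Sobolev inequality (LSI) (Nitanda et al., 2022; Chizat, 2022).

A network of width $N$ replaces $\mu_t$ by the empirical measure of $N$ interacting particles. Comparing the two systems is the problem of *propagation of chaos* (Sznitman, 1991).

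**Finite-particle analysis of MFLD.** A Grönwall argument gives an error $e^{Ct}/N$, which is informative up to times of order $\log N$. Chen et al. (2022) went past this horizon by using an LSI. Suzuki et al. (2023), the starting point of the present work, added time discretization and stochastic gradients. If $\alpha$ is the LSI constant, the continuous-time bounds have the form $e^{-\Omega(\lambda\alpha t)}+O(1/(\alpha N))$. Later work removed $\alpha$ from the second term (Nitanda, 2024; Nitanda et al., 2025) and proved LSIs that are uniform in $N$ (Chewi et al., 2024; Wang, 2024).

Suzuki et al. motivate their analysis by the wish to transfer guarantees from the mean-field limit to finite networks over long horizons. Three obstacles to such a transfer remain.

1. **Comparison with the minimizer.** The bounds above compare the particles with the minimizer, not with $\mu_t$. They are uninformative before the relaxation time, which on a multimodal landscape may exceed any feasible run.
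2. **Reliance on contraction or decay.** Long-time bounds that do compare with $\mu_t$ use a functional inequality, ergodicity, or a decay rate of the limit (Chen et al., 2022; Lacker and Le Flem, 2023; Rosenzweig and Serfaty, 2023; Delarue and Tse, 2025; Wang, 2025; Arnese and Lacker, 2026; Glasgow and Bruna, 2026).
3. **Landscape-dependent constants.** The constants in those bounds inherit the contraction or decay rate. The width they require therefore grows when the dynamics mixes slowly.

Without convexity the logarithmic horizon is unavoidable, since fluctuations grow exponentially near an unstable stationary state. This leads to the following question.

> *For a convex interaction, does a finite system follow the mean-field trajectory far beyond logarithmic time, however slowly that trajectory converges?*

| Result | Source of long-time control | Compared with | Error |
|---|---|---|---|
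| Sznitman (1991) | none | $\mu_t$ | $e^{Ct}/N$ |
| Suzuki et al. (2023) | convexity, LSI | minimizer | $e^{-\Omega(\lambda\alpha t)}+O(1/(\alpha N))$ |
| Nitanda et al. (2025) | convexity, LSI | minimizer | $e^{-\Omega(\lambda\alpha t)}+O(1/N)$ |
| Chen et al. (2022) | convexity, LSI | $\mu_t$ | a small power of $1/N$ |
| Arnese and Lacker (2026) | strong displacement convexity, weak interaction | $\mu_t$ | $O(1/N^2)$ for fixed marginals |
| **Theorem 2** | convexity | $\mu_t$ | $C(\beta)/N$ for $t\lesssim e^{N^c}$ |
| **Theorem 3** | convexity, $N\ge\mathrm{polylog}(1/\alpha)$ | $\mu_t$ | $C(\beta)/N$ for all $t$ |

*Table 1. Finite-particle errors, per particle unless stated otherwise. The number $\beta$ bounds the interaction and the initial log-density ratio.*

### 1.1 Our Contributions

We answer the question affirmatively for bounded quadratic interactions and warm starts.

- **Propagation of chaos without mixing.** The total KL divergence from $\mu_t^{\otimes N}$ is bounded by a landscape-free constant on a stretched-exponential horizon (Theorem 2). No functional inequality, convergence rate or smallness condition is assumed. To our knowledge, nothing beyond logarithmic time was known in this generality.
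- **Uniformity in time.** The same constant is valid at all times under a very weak Poincaré-type condition (Theorem 3). Under an LSI, the constant $\alpha$ enters only through a polylogarithmic threshold on $N$.
- **Finite length of the trajectory.** The predictions of the infinite-width model travel a finite distance, bounded independently of the landscape (Theorem 1). This estimate is our replacement for the LSI.

We do not obtain an infinite horizon with no condition on the landscape at all. The dependence of our constants on $\beta$ is also very large, involving iterated exponentials. The new information is their independence of everything else.

## 2 Problem Setting

Dividing $F$ by $\lambda$ and rescaling time, we take $\lambda=1$. We write $\mu g=\int g\,d\mu$ and identify measures with their densities.

Let $\pi=e^{-r}$ be a probability density on $\mathbb R^d$. Let $\Phi:\mathbb R^d\to\mathcal H$ be a feature map into a separable real Hilbert space. We consider

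$$
F(\mu)=\tfrac12|\mu\Phi|^2+\mu r,\qquad 
\mathscr F(\mu)=\tfrac12|\mu\Phi|^2+\mathrm{KL}(\mu\,\|\,\pi).
$$

The *landscape* $r$ need not be convex or dissipative. It may have any number of wells, separated by barriers of any height.

### 2.1 Some Applications

The first two examples cover the applications in Suzuki et al. (2023), with the squared loss in the case of networks. In both, $r$ is the regularizer divided by $\lambda$, up to an additive constant.

**Example 1 (Two-layer networks).** For a bounded neuron $h_x(z)$, let $\Phi(x)$ be the function $(z,y)\mapsto(h_x(z)-y)/\sqrt\lambda$ in $L^2$ of the data distribution. Then $\frac12|\mu\Phi|^2$ is the empirical or population squared loss divided by $\lambda$.

**Example 2 (MMD and KSD minimization).** For the maximum mean discrepancy, take the kernel embedding of the mixture component at $x$ minus the embedding of the target. For the kernel Stein discrepancy, take the feature map of a bounded Stein kernel. In both cases, divide by $\sqrt\lambda$.

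**Example 3 (Pair potentials).** Every smooth bounded positive semidefinite kernel has the form $\langle\Phi(x),\Phi(y)\rangle$.

### 2.2 Finite-Particle Implementations

For $\mathbf x=(x_1,\dots,x_N)$, put $\mu_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$ and $\mathcal B^i(\mathbf x)=\nabla\frac{\delta F(\mu_{\mathbf x})}{\delta\mu}(x_i)$. The particle system is

$$
d\mathbf X_t=-\mathcal B(\mathbf X_t)\,dt+\sqrt2\,d\mathbf W_t,\qquad \mathbf X_0\sim\mu_0^{\otimes N}.\tag{2}
$$

We denote its law at time $t$ by $P_t$. Its discretization, started from the same law, is

$$
\widehat{\mathbf X}_{k+1}=\widehat{\mathbf X}_k-\eta_k\big(\mathcal B(\widehat{\mathbf X}_k)+\Delta_k\big)+\sqrt{2\eta_k}\,\mathbf Z_k.\tag{3}
$$

Here the $\mathbf Z_k$ are independent standard Gaussian vectors, and the gradient error $\Delta_k$ has mean zero given the past. This includes SGD and SVRG, with minibatches that may be shared by all particles.

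## 3 Main Assumptions and Theoretical Tools

**Assumption 1.** The functions $r$, $\Phi$ and $\log(\mu_0/\pi)$ are smooth. All derivatives of $\Phi$ and $\log(\mu_0/\pi)$ are bounded, as are the derivatives of $r$ of order at least two.

**Assumption 2.** For some $\beta\ge1$, we have $|\Phi|^2\le\beta$ and $|\log(\mu_0/\pi)|\le\beta$.

For instance, one may initialize at $\mu_0=\pi$, which is a Gaussian initialization when $r$ is weight decay.

Assumption 1 is used quantitatively only to fix a unit of time. Let $\kappa>0$ satisfy

$$
\sup_x\|\nabla\Phi(x)\|_{\rm op}^2\le\kappa,\qquad 
\pi\Big(\exp\big(\kappa^{-1}\big|\partial_t\log\mu_t|_{t=0}\big|\big)\Big)\le2.\tag{4}
$$

One can take $\kappa$ polynomial in $d$, $\beta$ and the bounds of order at most two in Assumption 1 (see Appendix A).

**Throughout, $C$ denotes a constant that depends only on $\beta$** and may change from line to line.

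### 3.1 Proximal Gibbs Measure and Length of the Trajectory

Let $m_t=\mu_t\Phi$ and $V_t=\langle m_t,\Phi\rangle$. Up to normalization, $p_t=\pi e^{-V_t}$ is the proximal Gibbs measure of Nitanda et al. (2022) and Chizat (2022). Instead of an LSI for $p_t$, we use the following result.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$
\int_0^\infty|\dot m_t|\,dt\le C,\qquad \sup_{t\ge0}\|\log(\mu_t/\pi)\|_\infty\le C .
$$

The proof is in Appendix B. At time $t$, we split $\Phi$ into a *slow* part, which a particle has not had time to average out, and a *fast* remainder. Convexity bounds $|\dot m_t|$ by the product of two quantities. One measures the dissipation of free energy, and the other measures the rate at which slow features become fast. Both are square integrable in time.

## 4 Main Result: Long-Time Propagation of Chaos

### 4.1 A Landscape-Free Error Bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Under Assumptions 1 and 2, if $\log(2+\kappa t)\le N^c$, then*

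$$
\mathrm{KL}(P_t\,\|\,\mu_t^{\otimes N})\le C.
$$

*Moreover, for every Hilbert-valued $g$ with $|g|\le1$ and every $0\le y\le N^c$,*

$$
\mathbb E\,|\mu_{\mathbf X_t}g-\mu_tg|^2\le \frac CN,\qquad
\mathbb P\big(N|\mu_{\mathbf X_t}g-\mu_tg|^2>y\big)\le Ce^{-y/C}.\tag{5}
$$

The rate $1/N$ in (5) is that of independent samples, so it cannot be improved. In Example 1, it bounds the squared distance between the predictions of the finite and infinite networks.

The proof is in Appendix C. It follows the relative entropy method of Yau (1991): we build an explicit approximate solution $Q_t$ of the $N$-particle Fokker–Planck equation and compare $P_t$ with it.

The natural candidate is the modulated Gibbs measure of Bresch et al. (2019), proportional to

$$
\exp\big(-\tfrac N2|(\mu_{\mathbf x}-\mu_t)\Phi|^2\big)\,\mu_t^{\otimes N}.
$$

Wang (2025) uses it for long-time estimates. On a metastable landscape this candidate is inaccurate, because it lets the interaction suppress *all* fluctuations. The number of particles in a deep well, for example, keeps its initial binomial fluctuation until particles begin to leave that well.

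We therefore undo the modulation on the slow features. With this correction, the leading error becomes an exact divergence (Lemma 6), whose cost is integrable in time by the estimates behind Theorem 1. What remains is smaller by a power of $N$ on each dyadic time scale. This is why we can cross $N^c$ such scales.

Several ingredients are adapted from earlier work:

- The splitting by a resolvent is in the spirit of Kipnis and Varadhan (1986), and its square integrability is a nonlinear analogue of a Littlewood–Paley estimate (Stein, 1970).
- Corrected local equilibria appear in Funaki et al. (1996).
- The auxiliary function in Lemma 4 is modeled on that of Li and Yau (1986).

### 4.2 Uniformity in Time

Let $\alpha_N>0$ be such that, for all bounded smooth $g$,

$$
\mathrm{Var}_\pi(g)\le\alpha_N^{-1}\,\pi|\nabla g|^2+N^{-1}\|g\|_\infty^2.\tag{6}
$$

This is a weak Poincaré inequality (Röckner and Wang, 2001). If $\pi$ satisfies an LSI or a Poincaré inequality with constant $\alpha$, one may take $\alpha_N=\alpha$.

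**Theorem 3.** *Under Assumptions 1 and 2, if $\log(2+\kappa N/\alpha_N)\le N^c$, then*

$$
\sup_{t\ge0}\mathrm{KL}(P_t\,\|\,\mu_t^{\otimes N})\le C.
$$

Under an LSI it suffices that $N\ge C_0\log^{1/c}(2+\kappa/\alpha)$, with $C_0$ absolute. If the relaxation time is exponential in a barrier height, this threshold is polynomial in that height.

The theorem also applies, for all large $N$, to heavy-tailed densities $\pi\propto(1+|x|^2)^{-(d+s)/2}$ with $s>0$. These have no spectral gap, but $1/\alpha_N$ grows only polynomially in $N$.

### 4.3 Time Discretization and Stochastic Gradients

**Theorem 4.** *Let Assumptions 1 and 2 hold. Suppose that $\mathcal B$ is $L_0$-Lipschitz on $\mathbb R^{dN}$, that $|\Delta_k^i|\le\sigma_0$, and that $\mathbb E|\mathcal B^i(\widehat{\mathbf X}_k)+\Delta_k^i|^2\le M_0^2$ for all $i,k$. Put $t_k=\sum_{j<k}\eta_j$ and*

$$
\mathcal K_k=\sum_{j<k}\eta_j^2\big[N^2\sigma_0^4+NL_0^2(d+M_0^2\eta_j)\big].
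$$

*If $\log(2+\kappa t_k)\le N^c$, then for $g$ and $y$ as in Theorem 2,*

$$
\mathbb P\big(N|\mu_{\widehat{\mathbf X}_k}g-\mu_{t_k}g|^2>y\big)\le Ce^{-y/C}+\sqrt{\mathcal K_k}.
$$

Thus step sizes with a sufficiently small sum of squares are enough, even at batch size one. Neither the width nor the step sizes refer to a mixing time. For strongly convex $r$ and small steps, the moment condition follows from Lemma 1 of Suzuki et al. (2023). Theorems 3 and 4 are proved in Appendix D.

## 5 Conclusion

For bounded convex quadratic interactions, the accuracy of the mean-field description is essentially independent of how fast the dynamics mixes. A finite system follows its limit through the metastable phases at the Monte Carlo rate, for a stretched-exponential time.

We leave open whether the restriction on $t$ in Theorem 2 can be dropped for every landscape. Extensions to general convex losses and to cold starts are also not treated here.

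---

# Appendix

## A Notation and Standard Facts

Replacing $(x,t)$ by $(\sqrt\kappa\,x,\kappa t)$, we assume $\kappa=1$. We put $\tau=1+t$ and usually omit the subscript $t$. The small positive constants $c_1,c_2,c_3,\epsilon$ depend only on $\beta$. For a Hilbert-valued function $H$, we write $H_a=\langle a,H\rangle$ and $|\nabla H|^2=\sum_j|\partial_jH|^2$.

Define

$$
\rho=e^\phi=\mu/p,\qquad u=\partial_t\log\mu,\qquad v=\partial_tV=\langle\dot m,\Phi\rangle,\qquad \psi=\partial_t\phi=u+v .
$$

The Fokker–Planck equation reads $\partial_t\mu=\nabla\cdot(\mu\nabla\phi)=\nabla\cdot(p\nabla\rho)$. With $Lg=p^{-1}\nabla\cdot(p\nabla g)$, it gives

$$
\mu(ug)=-\mu(\nabla\phi\cdot\nabla g),\qquad L\rho=u\rho,\qquad \partial_t\rho=L\rho+v\rho.\tag{7}
$$

Let $\Pi=\exp(-\frac N2|\mu_{\mathbf x}\Phi|^2)\,\pi^{\otimes N}$. The law of the particles satisfies $\partial_tP=\nabla\cdot(P\nabla\log(P/\Pi))$.

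**Regularity.** Both $\rho$ and $P/\Pi$ solve Kolmogorov equations whose drifts have bounded derivatives. On bounded time intervals they are therefore bounded above and below, with bounded spatial derivatives.

If $\|\nabla^2r\|_{\rm op}\le L_r$, then $r(x-a)\le r(x)-a\cdot\nabla r(x)+L_r|a|^2/2$. Integrating gives $\pi(e^{a\cdot\nabla r})\le e^{L_r|a|^2/2}$, so $\nabla r$ is sub-Gaussian under $\pi$. Since $|u|+|\nabla u|=O(1+|\nabla r|)$ locally in time, this justifies the integrations by parts below. It also gives the claim after (4).

**Resolvents.** Let $q\in\{\mu,\pi,p\}$ satisfy $C^{-1}\le q/\mu\le C$. Put

$$
\mathcal E_q(g)=\int q|\nabla g|^2,\qquad \mathsf L_qg=\mu^{-1}\nabla\cdot(q\nabla g),\qquad K_q=(1-\tau\mathsf L_q)^{-1}.
$$

The operator $K_q$ is the Markov resolvent of the Dirichlet form $\mathcal E_q$ on $L^2(\mu)$. It is self-adjoint with $0\preceq K_q\preceq1$, and it contracts $\mathcal E_q$ and every $L^k(\mu)$. It also satisfies $\tau\mathcal E_q(K_qH)\le\mu|H|^2$. These facts hold for Hilbert-valued $H$ as well.

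**Concentration.** Let $\nu=\mu_{\mathbf x}-\mu$ with $\mathbf x\sim\mu^{\otimes N}$, and let $H$ be Hilbert-valued. The Marcinkiewicz–Zygmund inequality gives, for $k\ge2$,

$$
\|\nu H\|_{L^k}\le C\sqrt{k/N}\,\|H\|_{L^k(\mu)}.\tag{8}
$$

The inequality of Bousquet (2002) gives, with probability at least $1-e^{-y}$,

$$
\sqrt N\,|\nu H|\le2\|H\|_{L^2(\mu)}+\sqrt{2y\,\|\mathrm{Cov}_\mu H\|_{\rm op}}+3y\|H\|_\infty/\sqrt N.\tag{9}
$$

## B Proof of Theorem 1 and Estimates on the Limit

### B.1 Dissipation

Define

$$
I=\mu|\nabla\phi|^2,\qquad E=\mu(u\psi)=\mu u^2+|\dot m|^2,\qquad D=\mu|\nabla\psi|^2,\qquad \varsigma=I+\tau E+\tau^2D .
$$

**Lemma 1.** *We have $\tau^2E\le C$ and $\int_0^\infty\varsigma\,dt\le C$.*

*Proof.* Since $\frac d{dt}\mathscr F(\mu)=-I$ and $0\le\mathscr F(\mu_t)\le\mathscr F(\mu_0)\le2\beta$, we have $\int_0^\infty I\le2\beta$. Also $\|v\|_\infty^2\le\beta E$, and $E\le\sqrt{ID}$ by (7).

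Using $\partial_t^2\mu=\nabla\cdot(\mu(\nabla\psi+u\nabla\phi))$, we compute

$$
\dot E=2\int\psi\,\partial_t^2\mu-\mu u^3=-2D-2\mu(u\nabla\phi\cdot\nabla\psi)-\mu u^3 .
$$

Substitute $u=\psi-v$ in the middle term. By (7), $-2\mu(\psi\nabla\phi\cdot\nabla\psi)=\mu(u\psi^2)$. Hence

$$
\dot E=-2D+2\mu(v\nabla\phi\cdot\nabla\psi)+\mu(2u^2v+uv^2)\le-D+\beta IE+3\beta E^{3/2}.
$$

Since $E^{3/2}\le\sqrt{IE}\sqrt D$, this gives $\dot E\le-D/2+CIE$. Together with $2\tau E\le\tau^2D/4+4I$, we obtain

$$
\tfrac d{dt}(\tau^2E)\le-\tau^2D/4+4I+CI\,\tau^2E .
$$

By (4), $E_0\le C$. Grönwall's lemma now bounds $\tau^2E$ and $\int\tau^2D$. Finally, $\tau E\le I+\tau^2D$. ∎

### B.2 A Hardy Inequality

The gradient of a slow function may concentrate on bottlenecks of very small mass. The next lemma replaces its square by a bounded function, at the price of a Dirichlet energy.

**Lemma 2.** *Let $f=K_qH$ with $|H|\le\Lambda$. There is a function $A$ with $0\le A\le3\Lambda^2$ and $\mu A=\tau\mathcal E_q(f)$ such that, for all $g\in H^1(\mu)$,*

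$$
\int q|\nabla f|^2g^2\le4\Lambda^2\mathcal E_q(g)+\frac4\tau\,\mu(Ag^2).
$$

*Proof.* Put

$$
A=\tfrac12\big(K_q|f|^2-|f|^2\big)-K_q\langle f,f-H\rangle .
$$

Then $|A|\le3\Lambda^2$. Since $\tau\mathsf L_qf=f-H$, the product rule gives

$$
(1-\tau\mathsf L_q)A=\tau(q/\mu)|\nabla f|^2
$$

weakly against bounded $H^1$ functions. Testing with the negative part of $A$ shows $A\ge0$. Testing with $1$ gives the value of $\mu A$.

For bounded $g$, test with $g^2/(A+\Lambda^2)$ and use

$$
\nabla A\cdot\nabla\frac{g^2}{A+\Lambda^2}\le|\nabla g|^2,\qquad \Lambda^2\le A+\Lambda^2\le4\Lambda^2 .
$$

This proves the inequality for bounded $g$. The general case follows by truncation. ∎

### B.3 Slow and Fast Features

**Lemma 3.** *Let $q=\mu_t$, or let $q=\pi$ provided $C^{-1}\le\mu_t/\pi\le C$ for all $t$. With $f=K_q\Phi$,*

$$
\int_0^\infty\big(\mathcal E_q(f)+|\dot m|\big)\,dt\le C .
$$

*Proof.* Put $h=\Phi-f$ and $\mathcal E=\mathcal E_q(f)$. Then $\tau\mathcal E\le\beta$, and the resolvent equation reads

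$$
\mu\langle h,g\rangle=\tau\int q\,\langle\nabla f,\nabla g\rangle.\tag{10}
$$

*Step 1: bounding $\dot m$.* Define the operator $\mathsf Ma=\mu(h\,\Phi_a)$ on $\mathcal H$. It is symmetric and positive semidefinite, because $1-K_q$ is. We have

$$
\dot m=\mu(u\Phi)=\mu(uf)+\mu(\psi h)-\mathsf M\dot m .
$$

The sign of the last term reflects convexity. Since $\|(1+\mathsf M)^{-1}\|\le1$, equations (7) and (10) give

$$
|\dot m|\le|\mu(uf)|+|\mu(\psi h)|\le C\sqrt{\mathcal E\varsigma}.\tag{11}
$$

*Step 2: bounding $\mathcal E$.* Let

$$
\Gamma(t)=\min_g\big\{\mu|\Phi-g|^2+\tau\mathcal E_q(g)\big\}\in[0,\beta].
$$

The minimizer is $f$. By Lemma 2, $(1+|\nabla r|^2)|\nabla f|^2$ is integrable, locally uniformly in time. Hence $\Gamma$ is locally Lipschitz, and for almost every $t$ the envelope theorem gives

$$
\dot\Gamma\ge\mathcal E+\mu(u|h|^2)-\tau\int q|u||\nabla f|^2 .
$$

The last term accounts for the time derivative of $q$ when $q=\mu$.

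Expand $|h|^2=|\Phi|^2-|f|^2-2\langle h,f\rangle$. The first term contributes $\frac d{dt}\mu|\Phi|^2$. By (7), the second contributes at most $C\sqrt{\mathcal EI}$ in absolute value. For the third, write $u=\psi-v$ and apply (10) with $g=\psi f$:

$$
|\mu(u\langle h,f\rangle)|\le C|\dot m|+C\tau\sqrt{\mathcal ED}+\tau\int q|\psi||\nabla f|^2 .
$$

By Cauchy–Schwarz, Lemma 2 and $\mu\psi^2\le CE$,

$$
\tau\int q|\psi||\nabla f|^2\le C\sqrt{\mathcal E(\tau^2D+\tau E)},\qquad \tau\int q|v||\nabla f|^2\le C|\dot m| .
$$

Combining these bounds with (11) yields

$$
\mathcal E\le\tfrac d{dt}\big(\Gamma-\mu|\Phi|^2\big)+C\sqrt{\mathcal E\varsigma}.
$$

Absorb $\mathcal E/2$ into the left side and integrate using Lemma 1. This bounds $\int\mathcal E$, and (11) then bounds $\int|\dot m|$. ∎

*Proof of Theorem 1.* Lemma 3 with $q=\mu_t$ gives the first claim. The maximum principle for (7) gives

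$$
\|\phi_t\|_\infty\le\|\phi_0\|_\infty+\sqrt\beta\int_0^\infty|\dot m|\le C.
$$

Since $|V|\le\beta$, the second claim follows. ∎

From now on, $\mu$, $p$ and $\pi$ are comparable up to a factor $C$. In particular, Lemma 3 holds with $q=\pi$.

### B.4 Moments of the Time Derivative

**Lemma 4.** *For all $t\ge0$ and $k\ge1$, we have $\|\tau u\|_{L^k(\mu)}\le Ck\log(2+t)$.*

*Proof.* Put $\|g\|_*=\sup_{k\ge1}\|g\|_{L^k(\pi)}/k$. By (7), it suffices to bound $\|L\rho\|_*$. Lemma 1 and (4) give $\|v\|_\infty+\|\nabla v\|_\infty\le C/\tau$.

Let $\iota\in\{0,1\}$, and let $g$ solve $\partial_tg=Lg+\iota v\rho$ on a time interval, with $|g|\le C$. Let $\theta(t)$, of either sign, satisfy $|\theta|\le c_1\tau$ and $|\dot\theta|\le c_1$. Set

$$
Y=\theta Lg+g^2+\rho^2 .
$$

Differentiating $pLg=\nabla\cdot(p\nabla g)$ in time, with $\partial_tp=-vp$, gives

$$
\partial_tY=LY-2|\nabla g|^2-2|\nabla\rho|^2+p^{-1}\nabla\cdot(pB)+(v-\|v\|_\infty)\theta Lg+2v\rho(\iota g+\rho),
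$$

where

$$
B=\iota\theta\nabla(v\rho)+\big(\dot\theta+\theta(\|v\|_\infty-v)\big)\nabla g .
$$

Multiply by $pe^Y$ and integrate. The terms are bounded as follows.

- The two divergence terms give $\int pe^Y(-|\nabla Y|^2-B\cdot\nabla Y)\le\frac14\int pe^Y|B|^2$.
- For small $c_1$, we have $\frac14|B|^2\le2|\nabla g|^2+2|\nabla\rho|^2+C\iota$.
- The term $(v-\|v\|_\infty)\theta Lg$ is positive only where $\theta Lg<0$. There $|\theta Lg|e^Y\le C$.

Therefore

$$
\frac d{dt}\int pe^Y\le C\Big(\iota+\frac1\tau\Big)\Big(1+\int pe^Y\Big).\tag{12}
$$

We apply (12) in three ways, each time with both signs of $\theta$. Let $\mathcal S_{s,t}$ be the propagator of $\partial_tg=Lg$.

1. For $t\le2$, take $g=\rho$ and $|\theta|=c_1$. The initial integral is bounded by (4) when $c_1$ is small. Hence $\|L_t\rho_t\|_*\le C$.
2. For $t\ge2$ and $s\in[t/2,t)$, take $\iota=0$ and let $|\theta|$ grow at rate $c_1$ from $0$ at time $s$. By linearity, $\|L_t\mathcal S_{s,t}H\|_*\le C\|H\|_\infty/(t-s)$.
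3. For $t\ge2$, take $\iota=1$ on $[t-1,t]$, with $g_{t-1}=0$ and the constant value $|\theta|=c_1t$. Then $\|L_tg_t\|_*\le C/t$.

With $g$ as in the third case, Duhamel's formula reads

$$
\rho_t=\mathcal S_{t/2,t}\rho_{t/2}+\int_{t/2}^{t-1}\mathcal S_{s,t}(v_s\rho_s)\,ds+g_t .
$$

It follows that $\|L_t\rho_t\|_*\le C\log(2+t)/\tau$. ∎

## C Proof of Theorem 2

The maximum principle gives $P_t/\Pi\le e^{CN}$. By Theorem 1,

$$
P_t\le e^{CN}\mu_t^{\otimes N}\qquad\text{for all }t.\tag{13}
$$

We may therefore assume that $N$ exceeds any given constant depending on $\beta$. Fix $T$ with $\log(2+T)\le N^c$, where $c$ is chosen in Section C.3, and let $t\le T$.

### C.1 The Reference Measure

Let $K=K_\pi$ and $\mathsf L=\mathsf L_\pi$. The slow and fast features are

$$
f=K\Phi,\qquad h=\Phi-f=-\tau\mathsf Lf .
$$

Define the positive semidefinite operators $\mathsf Ma=\mu(h\,\Phi_a)$ and $\mathsf Ba=\mu(h\,h_a)$. For $\nu=\mu_{\mathbf x}-\mu$, put

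$$
\xi=\nu\Phi,\qquad\vartheta=(1+\mathsf B)^{-1}\nu f,\qquad w=\xi-\vartheta,\qquad G=\tfrac12\langle\vartheta,\nu f\rangle .
$$

Let $\chi:[0,\infty)\to[0,c_2/2]$ be smooth, concave and nondecreasing, with $\chi(y)=y$ on $[0,c_2/4]$. The reference probability measure is

$$
Q=Z^{-1}e^{-W}\mu^{\otimes N},\qquad W=\tfrac N2|\xi|^2-N\chi(G).
$$

**Lemma 5.** *For suitable $c_2$ and $\epsilon$, we have $C^{-1}\le Z\le C$ and $\|dQ/d\mu^{\otimes N}\|_{L^{1+\epsilon}(\mu^{\otimes N})}\le C$.*

*Proof.* Jensen's inequality gives $Z\ge e^{-\beta/2}$.

For the upper bounds, first evaluate $\xi,\vartheta,w,G$ at $\nu=g\mu$, where $g\in L^2(\mu)$ has mean zero. Direct expansion gives

$$
\mu g^2+|\xi|^2-2G=\mu(g+h_\vartheta)^2+|w|^2,\qquad 
\mu\big((g+h_\vartheta)\Phi\big)=w+(1+\mathsf M)\vartheta .
$$

The second identity bounds $|\vartheta|^2$, and hence $\mu g^2$, by $C$ times the right side of the first. Thus, for some $\epsilon\in(0,1/4]$,

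$$
2G-|\xi|^2\le(1-4\epsilon)\,\mu g^2 .
$$

Let $\Sigma$ be the covariance of $(\Phi,f)$ under $\mu$, and let $J=\mathrm{diag}(-1,(1+\mathsf B)^{-1})$. The last display says that $\Sigma^{1/2}J\Sigma^{1/2}\preceq1-4\epsilon$. Since $\|(\Sigma+\gamma)^{1/2}-\Sigma^{1/2}\|\le\sqrt\gamma$, there is $\gamma=\gamma(\beta)>0$ with

$$
J\preceq(1-3\epsilon)(\Sigma+\gamma)^{-1}.
$$

The function $H=(\Sigma+\gamma)^{-1/2}(\Phi,f)$ is bounded by $C$ and has covariance at most $1$. Returning to $\nu=\mu_{\mathbf x}-\mu$, we get

$$
-W\le\min\big\{c_2N/2,\ (1-3\epsilon)\tfrac N2|\nu H|^2\big\}.
$$

If $c_2$ is small and $y\le c_2N$, then (9) gives $\frac N2|\nu H|^2\le C+(1+\epsilon)y$ with probability at least $1-e^{-y}$. Hence

$$
\mu^{\otimes N}\big(-W>C+(1-2\epsilon)y\big)\le e^{-y}.
$$

For $y>c_2N$ this event is empty. Thus $e^{-W}$ is bounded in $L^{1+\epsilon}$. ∎

By Hölder's inequality, an event of $\mu^{\otimes N}$-probability at most $e^{-y}$ has $Q$-probability at most $Ce^{-y/C}$.

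### C.2 Cancellation of the Leading Error

Differentiating $\mu h=-\tau\nabla\cdot(\pi\nabla f)$, an identity between densities, in time gives

$$
\dot f=K(uh-h/\tau),\qquad \Upsilon:=uh-\dot f=-\mathsf LK(f+\tau uh).
$$

We truncate $u$ by setting

$$
\bar u=u\,\mathbf 1\{\tau|u|\le N^{1/10}\},\qquad \tilde f=K(f+\tau\bar uh),\qquad\bar\Upsilon=-\mathsf L\tilde f .
$$

Then $\Upsilon-\bar\Upsilon=(1-K)((u-\bar u)h)$. The functions $h$, $\Upsilon$ and $\bar\Upsilon$ have mean zero under $\mu$.

Define the following vector, which is linear in $\nu$:

$$
s=(1+\mathsf M)^{-1}\Big[\nu(\bar u\Phi)+\mu\big((\tfrac12u\Phi_w+\dot f_\vartheta)\Phi\big)\Big].
$$

A superscript $i$ means that $\nu$ is replaced by $\nu-\frac1N\delta_{x_i}$. The resulting quantity does not depend on $x_i$. Put $\omega_i=W-W^i$, so that $|\omega_i|\le C$. Under $Q$, the conditional law of $x_i$ given the other particles is proportional to $e^{-\omega_i}\mu$, and hence is comparable to $\mu$.

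Introduce the vector fields

$$
b_i=\Big[\nabla\phi+\frac\pi\mu\big(\nabla\tilde f_{\vartheta^i}+\tau\nabla f_{s^i}\big)\Big](x_i),
$$

and define $R$ by

$$
\partial_tQ=\sum_i\nabla_i\cdot(Qe^{\omega_i}b_i)-RQ.\tag{14}
$$

Since $Qe^{\omega_i}$ equals $\mu(x_i)$ times a function of the other particles,

$$
R=\sum_ie^{\omega_i}\big(u-\bar\Upsilon_{\vartheta^i}-h_{s^i}\big)(x_i)-\partial_t\log Q .
$$

**Lemma 6.** *There is an absolute integer $n\ge1$ such that, for all $k\ge2$,*

$$
\|\tau R\|_{L^k(\mu^{\otimes N})}\le C\big(k\log(2+T)\big)^nN^{-1/2}.
$$

*Proof.* Write $X=\mathcal O(y)$ if $\|X\|_{L^k(\mu^{\otimes N})}\le C(k\log(2+T))^ny$ for all $k\ge2$ and some absolute $n$. By Hölder's inequality, these orders multiply. Write $X\simeq X'$ if $X-X'$ is a deterministic quantity plus $\mathcal O(N^{-1/2}/\tau)$.

*Step 1: orders of magnitude.* By Lemma 4, the functions $\tau u$, $\tau\dot f$, $\tau\Upsilon$ and $\tau\bar\Upsilon$ are $\mathcal O(1)$ at each particle. Also

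$$
\tau|u-\bar u|\le N^{-1/2}|\tau u|^6,
$$

so $\tau(u-\bar u)$ and $\tau(\Upsilon-\bar\Upsilon)$ are $\mathcal O(N^{-1/2})$.

By (8), applying $\nu$ to a deterministic function gains a factor $N^{-1/2}$. This includes tensor products of features, in Hilbert–Schmidt norm. In particular, $\xi,\vartheta,w$ and $\tau s$ are $\mathcal O(N^{-1/2})$.

The event that $G$ or some $G^i$ exceeds $c_2/4$ has indicator at most $CG^2=\mathcal O(N^{-2})$. All nondeterministic terms of $R$ are $\mathcal O(N/\tau)$. We may therefore compute as if $\chi(y)=y$. Then

$$
\omega_i=\omega(x_i)-\frac{\ell(x_i)}N,\qquad \omega=\Phi_\xi-f_\vartheta=\Phi_w+h_\vartheta ,
$$

where $\ell=\frac12|\Phi|^2-\frac12\langle f,(1+\mathsf B)^{-1}f\rangle$ is bounded and deterministic.

*Step 2: expansion.* Taylor expansion of $e^{\omega_i}$ gives

$$
\begin{aligned}
\sum_ie^{\omega_i}u(x_i)&\simeq N\big[\mu_{\mathbf x}u+\mu_{\mathbf x}(\omega u)+\tfrac12\mu(\omega^2u)\big],\\
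\sum_ie^{\omega_i}\bar\Upsilon_{\vartheta^i}(x_i)&\simeq N\big[\nu\Upsilon_\vartheta+\mu(\omega\Upsilon_\vartheta)\big],\\
\sum_ie^{\omega_i}h_{s^i}(x_i)&\simeq N\big\langle s,\ \nu h+\mu(\omega h)\big\rangle .
\end{aligned}
$$

In the first line, the contribution of $\ell$ is the empirical mean $-\mu_{\mathbf x}(\ell u)$, which is $\simeq0$. Likewise, $N(\vartheta-\vartheta^i)$ and $N(s-s^i)$ are deterministic functions of $x_i$. Removing the superscripts therefore produces empirical means of deterministic $\mathcal O(1/\tau)$ functions, and these are $\simeq0$. All other discarded terms are $\mathcal O(N\cdot N^{-3/2}/\tau)$.

Since $\partial_t\xi=-\dot m$ and $\dot h=-\dot f$, we also have

$$
\partial_t\log Q\simeq N\big[\mu_{\mathbf x}u+\langle\dot m,\xi\rangle+\dot G\big],\qquad
\dot G=\nu\dot f_\vartheta-\mu(uf_\vartheta)-\tfrac12\mu(uh_\vartheta^2)+\mu(h_\vartheta\dot f_\vartheta).
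$$

*Step 3: cancellation.* The terms linear in $\nu$ cancel, because $\mu(\omega u)=\langle\dot m,\xi\rangle-\mu(uf_\vartheta)$. For the quadratic terms, we use the pointwise identities

$$
\omega u-\dot f_\vartheta-\Upsilon_\vartheta=u\Phi_w,\qquad
\tfrac12u\omega^2+\tfrac12uh_\vartheta^2-h_\vartheta\dot f_\vartheta-\omega\Upsilon_\vartheta=\big(\tfrac12u\Phi_w+\dot f_\vartheta\big)\Phi_w .
$$

By the definition of $s$, they give

$$
R\simeq N\langle w,(1+\mathsf M)s\rangle-N\langle s,\nu h+\mu(\omega h)\rangle .
$$

The right side vanishes, since

$$
\nu h+\mu(\omega h)=\xi-\nu f+\mathsf Mw+\mathsf B\vartheta=(1+\mathsf M)w .
$$

Thus $R$ is a deterministic quantity plus $\mathcal O(N^{-1/2}/\tau)$. Integrating (14) gives $\mathbb E_QR=0$. By Lemma 5 and Hölder's inequality, the deterministic part is also $\mathcal O(N^{-1/2}/\tau)$. ∎

### C.3 Cost of the Remaining Error

Fix $c=1/(40n)$. Up to a function of time,

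$$
\log(Q/\Pi)=N\mu_{\mathbf x}\phi+N\chi(G).
$$

Put $z_i=e^{\omega_i}b_i-\nabla_i\log(Q/\Pi)$ and $z=(z_1,\dots,z_N)$. Then (14) becomes

$$
\partial_tQ=\nabla\cdot\big(Q\,[\nabla\log(Q/\Pi)+z]\big)-RQ.\tag{15}
$$

Define

$$
\sigma(t)=I+\tau E+\mathcal E_\pi(f)+N^{-1/10}/\tau .
$$

By Lemmas 1 and 3 and the choice of $T$, we have $\int_0^T\sigma\le C$.

**Lemma 7.** *For $1\le a\le N^{3c/2}$ and $S\in H^1(Q)$ with $|S|\le1$,*

$$
\mathbb E_Q\big[S^2(|z|^2+R)\big]\le\mathbb E_Q|\nabla S|^2+C\sigma\,\big(a\,\mathbb E_QS^2+e^{-2a}\big).
$$

*Proof.* Let

$$
\zeta=|\nu\Phi|^2+|\nu f|^2+|\nu(\tau\bar u\Phi)|^2+1/N .
$$

Then $C^{-1}\zeta\le\zeta^i\le C\zeta$ and $\zeta\le CN^{1/5}$. By Lemma 1, the $L^2(\mu)$ norms of $\tau u$ and $\tau\dot f$ are at most $C$. Hence (9) and Lemma 5 give

$$
Q(N\zeta>Cy)\le Ce^{-y/C},\qquad 1\le y\le N^{4/5}.\tag{16}
$$

Moreover, $\omega_i^2+|\vartheta|^2+|\vartheta^i|^2+\tau^2|s^i|^2\le C\zeta^i$. Since $\nabla_i\log(Q/\Pi)=(\nabla\phi+\chi'(G)\nabla f_\vartheta)(x_i)$, it follows that

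$$
|z_i|^2\le C\zeta^i\big(|\nabla\rho|^2+|\nabla f|^2+|\nabla\tilde f|^2\big)(x_i).\tag{17}
$$

*Step 1: truncation.* We have $\rho=K_p(\rho-\tau u)$. Put $\bar\rho=K_p(\rho-\tau\bar u)$. By Lemma 4 and $\log(2+T)\le N^{1/40}$,

$$
\mathcal E_p(\rho-\bar\rho)\le\tau\,\mu(u-\bar u)^2\le C\sigma e^{-N^{1/20}/C}.
$$

Each of $\bar\rho,f,\tilde f$ is the resolvent of a function bounded by $CN^{1/10}$. Each has Dirichlet energy at most $C\sigma$; for $\tilde f$, this follows from $\mathcal E_\pi(\tilde f)\le2\mathcal E_\pi(f)+C\tau E$.

Let $A$ be the sum of the three functions supplied by Lemma 2. Then $0\le A\le CN^{1/5}$ and $\mu A\le C\tau\sigma$.

*Step 2: the Hardy inequality in each coordinate.* Condition on the particles other than $x_i$, which fixes $\zeta^i$.

- If $\zeta^i\le c_3N^{-1/5}$, apply Lemma 2 to $\bar\rho,f,\tilde f$ with the test function $S$. For small $c_3$, the resulting coefficient of $|\nabla_iS|^2$ is at most one.
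- On the complementary event, and for the term $|\nabla(\rho-\bar\rho)|^2$, use $|S|\le1$ and integrate over $x_i$. By (16) and Step 1, these contributions sum to at most $C\sigma e^{-N^{1/20}/C}$.

Summing (17) over $i$, we obtain

$$
\mathbb E_Q\big[S^2(|z|^2+R)\big]\le\mathbb E_Q|\nabla S|^2+\mathbb E_Q[S^2U]+C\sigma e^{-N^{1/20}/C},
$$

where

$$
U=\frac C\tau\,N\zeta\,\mu_{\mathbf x}A+|R| .
$$

*Step 3: the tail of $U$.* Under $\mu^{\otimes N}$, Hoeffding's inequality gives $\mu_{\mathbf x}A\le\mu A+N^{-1/10}\le C\tau\sigma$, except with probability $e^{-N^{2/5}/C}$. Lemma 6 with $k=N^{2c}$ and Markov's inequality give $|R|\le C\sigma$, except with probability $e^{-N^{2c}}$.

Combining these with (16) and Lemma 5,

$$
Q(U>C\sigma y)\le Ce^{-y/C},\qquad1\le y\le N^{2c}.
$$

We also have the crude bound $\|U\|_{L^2(Q)}\le C\sigma N^2$. Integrate the tail up to $y=N^{2c}$, and use Cauchy–Schwarz beyond that level. For a large enough constant $C'$, this gives

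$$
\mathbb E_Q(U-C'\sigma a)_+\le C\sigma e^{-2a},
$$

and the lemma follows. ∎

### C.4 Putting Things Together

Fix $1\le y\le N^c$. Let $a_0=y$ and $\dot a=C\sigma a$, with the constant of Lemma 7. Then $y\le a_t\le Cy\le N^{3c/2}$ on $[0,T]$. Put

$$
\bar Q=e^aQ,\qquad g=P/\bar Q,\qquad S=\frac g{1+g},\qquad \mathcal J=\mathbb E_PS=\int\Theta(g)\,d\bar Q,
$$

where $\Theta(g)=g^2/(1+g)$. This function satisfies

$$
g\Theta'-\Theta=S^2,\qquad \Theta''|\nabla g|^2\ge2|\nabla S|^2 .
$$

Hence $\dot{\mathcal J}=\int\Theta'(g)\,\partial_tP-\int S^2\,\partial_t\bar Q$. Insert (15) and

$$
\partial_tP=\nabla\cdot\big(\bar Q\,[\nabla g+g\nabla\log(Q/\Pi)]\big),
$$

and integrate by parts. The terms containing $\nabla\log(Q/\Pi)$ cancel, leaving

$$
\begin{aligned}
\dot{\mathcal J}&=\int\big[-\Theta''|\nabla g|^2+2S\nabla S\cdot z+S^2(R-\dot a)\big]\,d\bar Q\\
&\le e^a\,\mathbb E_Q\big[-|\nabla S|^2+S^2(|z|^2+R-\dot a)\big]\ \le\ C\sigma e^{-a}.
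\end{aligned}
$$

The last step is Lemma 7.

At time zero, $g\le Ce^{-y+N|\xi|^2/2}$, so (9) gives $\mathcal J_0\le Ce^{-y/C}$. Therefore, for $t\le T$,

$$
P_t(P_t>e^{a_t}Q_t)\le2\mathcal J_t\le Ce^{-y/C}.
$$

By Lemma 5 and Markov's inequality, the event

$$
\{P_t\le e^{a_t}Q_t\}\cap\{Q_t>e^{2a_t/\epsilon}\mu_t^{\otimes N}\}
$$

has $P_t$-probability at most $Ce^{-a_t}$. After adjusting constants, we conclude that

$$
P_t\Big(\log\frac{dP_t}{d\mu_t^{\otimes N}}>y\Big)\le Ce^{-y/C},\qquad0\le y\le N^c.\tag{18}
$$

Together with (13), this gives

$$
\mathrm{KL}(P_t\,\|\,\mu_t^{\otimes N})\le C+CNe^{-N^c/C}\le C .
$$

Finally, let $g$ now be an observable with $|g|\le1$. By (9), $N|\nu g|^2$ has an exponential tail under $\mu_t^{\otimes N}$, with absolute constants. The Donsker–Varadhan inequality then gives the first bound in (5). By (18), every event $\mathcal A$ satisfies

$$
P_t(\mathcal A)\le Ce^{-y'/C}+e^{y'}\mu_t^{\otimes N}(\mathcal A),\qquad 0\le y'\le N^c.
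$$

Taking $y'$ to be a small multiple of $y$ gives the second bound. ∎

## D Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

Let $\mu_*\propto\pi e^{-\langle\mu_*\Phi,\Phi\rangle}$ be the minimizer of $\mathscr F$, and let $\hat p_t$ be $p_t$ normalized. The entropy sandwich (Nitanda et al., 2022; Chizat, 2022) states that

$$
\mathrm{KL}(\mu_t\|\mu_*)\le\mathscr F(\mu_t)-\mathscr F(\mu_*)\le\mathrm{KL}(\mu_t\|\hat p_t).
$$

By Theorem 1 and (6), the right side is at most

$$
\chi^2(\mu_t\|\hat p_t)\le C\,\mathrm{Var}_\pi(\rho_t)\le C\,(I_t/\alpha_N+1/N).
$$

Average over $[0,T]$ with $T=N/\alpha_N$. Since $\mathscr F(\mu_t)$ is nonincreasing, we get $\mathrm{KL}(\mu_t\|\mu_*)\le C/N$ for all $t\ge T$. The ratio $\mu_t/\mu_*$ is bounded above and below, so both $\chi^2$ divergences between these measures are also at most $C/N$.

The Donsker–Varadhan inequality gives, for any $P,\mu,\mu'$,

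$$
\mathrm{KL}(P\|\mu'^{\otimes N})\le2\,\mathrm{KL}(P\|\mu^{\otimes N})+N\chi^2(\mu\|\mu').\tag{19}
$$

Consider

$$
\mathcal G(P)=\mathrm{KL}(P\|\mu_*^{\otimes N})+\tfrac N2\,\mathbb E_P|(\mu_{\mathbf x}-\mu_*)\Phi|^2 .
$$

This differs from $\int\log(P/\Pi)\,dP$ by a constant, so $\mathcal G(P_t)$ is nonincreasing.

Theorem 2 covers $t\le T$. With (19), it also gives $\mathcal G(P_T)\le C$. Hence $\mathrm{KL}(P_t\|\mu_*^{\otimes N})\le C$ for $t\ge T$. A second application of (19) finishes the proof. ∎

### D.2 Proof of Theorem 4

We compare the gradient noise with the injected Gaussian noise, an idea taken from Das et al. (2023).

Interpolate (3) by a diffusion $\widehat{\mathbf X}(t)$ whose drift is constant on each $[t_j,t_{j+1}]$. On that interval, let $\bar\Delta(t)$ be the conditional mean of $\Delta_j$ given the history before step $j$ and the path up to time $t$. By Girsanov's theorem, the KL divergence of the interpolated path law from that of (2) is at most

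$$
\sum_{j<k}\int_{t_j}^{t_{j+1}}\Big(\tfrac12\mathbb E|\bar\Delta(t)|^2+\tfrac{L_0^2}2\,\mathbb E|\widehat{\mathbf X}(t)-\widehat{\mathbf X}_j|^2\Big)dt .
$$

The second term contributes at most $NL_0^2(d\eta_j^2+M_0^2\eta_j^3)$ per step.

Given the history, the first term is twice the KL divergence between the laws of $(\sqrt2\,\mathbf W_s-s\Delta_j)_{s\le\eta_j}$ and $(\sqrt2\,\mathbf W_s)_{s\le\eta_j}$. We bound it by the Rényi divergence of order two. With $\Delta_j'$ a conditionally independent copy of $\Delta_j$, this gives

$$
2\log\mathbb E\exp\big(\tfrac{\eta_j}2\langle\Delta_j,\Delta_j'\rangle\big)\le\tfrac14\eta_j^2N^2\sigma_0^4 .
$$

The inequality is Hoeffding's lemma, since $\langle\Delta_j,\Delta_j'\rangle$ is centered and bounded by $N\sigma_0^2$.

The total divergence is therefore at most $\mathcal K_k$. Pinsker's inequality and (5) complete the proof. ∎
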